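# MINIMAX EXPONENTS IN THE EMPIRICAL BAYES ESTIMATION PROBLEM WITH NON-IDENTICAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

## —NORMAL COMPONENTS WITH KNOWN VARIANCE—

## Abstract

Let $\theta_1,\theta_2,\ldots$ be iid $G$, and let the $j$th component supply $m(j)\le\bar m$ observations from $N(\theta_j,1)$. We study the minimax regret in the squared-error estimation of $\theta_{n+1}$, for an arbitrary pattern of sample sizes. When $G$ is supported in $[0,1]$, the minimax regret is found explicitly up to a factor $\exp\{O(\bar m+\sqrt{\bar m\log n})\}$. For fixed $\bar m\ge2$ and the least favourable sample sizes it is $n^{-1}\exp\{(\log\bar m+o(1))\log n/\log\log n\}$, whereas the bound of O'Bryan and Susarla is slower than $n^{-1/(3\bar m)}$. Under the condition $\mathrm E|\theta|^r\le B$ they obtained a logarithmic rate for $r>2$. For every $r>0$ and fixed $\bar m$, we show that the minimax regret is $n^{-\alpha_n+o(1)}$, where $\alpha_n$ is the value of an extremal problem for subharmonic functions. One rule attains this exponent for all $r$ and $B$. For $r\ge1$ and $\bar m\ge2$, the least favourable exponent lies between $\kappa\bar m/(\bar m^2+1)$ and $\kappa\bar m/(\bar m^2-2/5)$, where $\kappa=2\pi/(\pi+4)$. In particular, it is strictly smaller than $1/\bar m$.

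## 1. Introduction

This paper concerns empirical Bayes estimation of a normal mean when the components have different sample sizes. The pairs $(\theta_j,\boldsymbol X_j)$ are independent, and the $\theta_j$ are unobserved with common unknown distribution $G$. Given $\theta_j$, the vector $\boldsymbol X_j$ consists of $m(j)$ independent $N(\theta_j,1)$ variables, with mean $\bar X_j$. The sizes $m(1),\ldots,m(n+1)$ are nonrandom and at most $\bar m$. We call them the *design*, and write $m$ for $m(n+1)$.

Let $\phi_\rho$ be the $N(0,\rho)$ density and $\phi=\phi_1$. For a finite signed measure $\nu$ put $p^s_\nu(z)=\int\phi(z-\sqrt s\,\theta)\,d\nu(\theta)$. The sufficient statistic $Z_j=\sqrt{m(j)}\,\bar X_j$ has density $p_G^{m(j)}$. With $p=p^m_G$, the Bayes estimator of $\theta_{n+1}$ is

$$t_G(z)=m^{-1/2}\{z+p'(z)/p(z)\}.\tag{1.1}$$

If $R^m(G)$ is its risk, the regret of a rule $t_n=t_n(\boldsymbol X_1,\ldots,\boldsymbol X_n;\boldsymbol X_{n+1})$ is

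$$D(t_n,G)=\mathrm E(t_n-\theta_{n+1})^2-R^m(G)=\mathrm E(t_n-t_G(Z_{n+1}))^2.\tag{1.2}$$

DEFINITION. For a given design, the *minimax regret* over a class $\mathcal G$ of priors is $\Delta_n(\mathcal G)=\inf_{t_n}\sup_{G\in\mathcal G}D(t_n,G)$.

We consider the class $\mathcal G_0$ of priors on $[0,1]$ and the classes $\mathcal G_{r,B}=\{G:\mathrm E|\theta|^r\le B\}$ with $r,B>0$. For fixed $\bar m$, O'Bryan and Susarla [8] constructed rules with regret $O(n^{-a/((2+a)\bar m)}(\log n)^2)$ on $\mathcal G_0$, for any $0<a<1$, and $O((\log n)^{-(r-2)/r})$ on $\mathcal G_{r,B}$, for $r>2$.

Much more is now known when the sample sizes are equal. Jiang and Zhang [6] obtained the rates $n^{-1}$ for light tails and $n^{-r/(r+1)}$ for moment classes, up to logarithms. On $\mathcal G_0$, the lower bound of Polyanskiy and Wu [12] and the upper bound of Chen and Wu [3] give the exact order $n^{-1}(\log n/\log\log n)^2$. Jiang [5] and Soloff, Guntuboyina and Sen [16] extended the results of [6] to unequal variances. Their bounds concern the regret averaged over all components. Such an average says little about a component whose sample size has seldom been reached before, and this is the hard case in (1.2).

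Our purpose is to determine $\Delta_n$ for every design. Section 2 gives two estimators of $p$ and $p'$. Section 3 determines $\Delta_n(\mathcal G_0)$ up to a factor $\exp\{O(\bar m+\sqrt{\bar m\log n})\}$. For fixed $\bar m$ the exponent of $n$ is always $-1$, but unequal sample sizes can cost more than any power of $\log n$. Section 4 determines the exponent of $\Delta_n(\mathcal G_{r,B})$ for fixed $\bar m$. There the cost can be a power of $n$, and a larger one than the density estimation rate $n^{-1/\bar m}$ of [8] suggests.

Several of our tools have a history in this subject. Hermite polynomials as unbiased estimators of moments, combined with polynomial approximation, appear in Cai and Low [2] and Wu and Yang [17]; related expansions are used in [3]. Jung and Gao [7] found a correction of order $1/\log\log$ in an exponent when comparing two distances between normal mixtures of the same variance. Minimum distance estimation of the prior was suggested by Robbins [14], and our use of a confidence band resembles that of Ignatiadis and Wager [4]. Our lower bounds use the method of Assouad [1], as in [12]. The maximum principle was used to bound moduli of continuity in mixture models by Polyanskiy and Wu [11].

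Throughout, $n\ge3$, $\ell=\log n$, and $Z$ is a standard normal variable. The letter $C$ denotes finite positive constants, which are absolute in the results on $\mathcal G_0$.

## 2. Estimation of the marginal density and its derivative

Suppose first that $G\in\mathcal G_0$. Here and in Section 3 we subtract $1/2$ from all observations, so that $|\theta|\le1/2$. Let $\|\cdot\|$ be the norm of $L_2(\phi)$. Let $T_k$ be the Chebyshev polynomials and $H_k$ the Hermite polynomials, for which

$$e^{bz-b^2/2}=\sum_k b^kH_k(z)/k!,\qquad \|H_k\|^2=k!,\qquad H_k'=kH_{k-1},\qquad \mathrm EH_k(Z+b)=b^k.$$

Define functions $a_{k,s}$, and polynomials $u_{k,s}$ of degree $k$, by

$$e^{\sqrt s\,\theta z-s\theta^2/2}=\sum_{k\ge0}a_{k,s}(z)T_k(2\theta),\qquad \mathrm E\,u_{k,s}(Z+\sqrt s\,\theta)=T_k(2\theta).\tag{2.1}$$

Put

$$\lambda_k(s)=\frac{(s/16)^k}{k!},\qquad \Lambda_k=\sum_{j=1}^n\lambda_k(m(j)),\qquad Q_n=\max_{k\ge1}\frac{\lambda_k(m)}{1+\Lambda_k}.\tag{2.2}$$

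LEMMA 2.1. *For $k\ge1$, $s>0$ and real $b$,*

$$\|a_{k,s}\|^2\le4\lambda_k(s)e^{s/4},\qquad \|a_{k,s}'\|^2\le4k\lambda_k(s)e^{s/2},\qquad \|u_{k,s}(\cdot+b)\|^2\le\frac{e^{s/8+2|b|\sqrt k}}{\lambda_k(s)}.$$

PROOF. The coefficient of $T_k(2\theta)$ in $\theta^{k+2i}$ is $2\cdot4^{-k-2i}\binom{k+2i}{i}$. Hence

$$a_{k,s}=2\sum_{i\ge0}\frac{(\sqrt s/4)^{k+2i}}{i!\,(k+i)!}H_{k+2i},\qquad 
\|a_{k,s}\|^2=4\lambda_k(s)\sum_{i\ge0}\frac{(s/16)^{2i}}{i!^2}\,\frac{k!\,(k+2i)!}{(k+i)!^2}.$$

The last ratio is at most $\binom{2i}{i}\le4^i$, and $\sum_i x^{2i}/i!^2\le e^{2x}$ for $x\ge 0$. This gives the first bound. Differentiation multiplies the $i$th term of the last sum by $k+2i\le k4^i$, which gives the second.

The explicit formula for $T_k$ gives

$$u_{k,s}=\frac k2\sum_{i\le k/2}(-1)^i\frac{(k-i-1)!}{i!\,(k-2i)!}(4/\sqrt s)^{k-2i}H_{k-2i}.$$

Since $k/2\le k-i$ and $(k-i)!^2\le k!\,(k-2i)!$, we get $\|u_{k,s}\|^2\le e^{s/8}/\lambda_k(s)$. On polynomials of degree at most $k$, differentiation has norm $\sqrt k$. By Taylor's formula, translation by $b$ has norm at most $e^{|b|\sqrt k}$. ∎

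Write $L=p/\phi$ and $\tau_k=\mathrm ET_k(2\theta)$, so that $L=a_{0,m}+\sum_{k\ge1}\tau_ka_{k,m}$. With $K=\lceil\bar m+\ell\rceil$, define

$$\hat\tau_k=\frac1{1+\Lambda_k}\sum_{j=1}^n\lambda_k(m(j))\,u_{k,m(j)}(Z_j),\qquad 
\hat L=a_{0,m}+\sum_{k=1}^K\hat\tau_ka_{k,m}.\tag{2.3}$$

The bias of $\hat\tau_k$ is $-\tau_k/(1+\Lambda_k)$, and $|\tau_k|\le1$. Lemma 2.1 with $|b|\le\sqrt{\bar m}/2$ therefore gives

$$\mathrm E(\hat\tau_k-\tau_k)^2\le e^{\bar m/8+\sqrt{\bar mk}}/(1+\Lambda_k).\tag{2.4}$$

Taking $k=1$ in (2.2), and using $k!\ge(k/e)^k$, we also have

$$Q_n\ge(17n\bar m)^{-1},\qquad \lambda_k(m)\le5^{-k}\le5^{K-k}(5n\bar m)^{-1}\quad(k\ge K).\tag{2.5}$$

In particular, the maximum in (2.2) is attained at some $k\le K$.

Now apply Minkowski's inequality to the series for $\hat L-L$ and $\hat L'-L'$. Use Lemma 2.1, together with (2.4) for $k\le K$ and (2.5) for $k>K$. Both mean squared norms are then at most $CK^3e^{\bar m+\sqrt{\bar mK}}Q_n$. With the abbreviation

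$$\varepsilon_n=\bar m+\sqrt{\bar m\log n},$$

this proves the following theorem.

THEOREM 2.1. *For every design and every $G\in\mathcal G_0$,*

$$\mathrm E\|\hat L-L\|^2+\mathrm E\|\hat L'-L'\|^2\le e^{C\varepsilon_n}Q_n.$$

In the rest of this section and in Section 4, $\bar m$ is fixed and the support of $G$ is unrestricted. We multiply $\theta$ and all observations by $\sqrt m$, which changes $B$ and the regret by bounded factors. The mean of a sample of size $s$ then has the distribution $P_{G,s}$ with density $G*\phi_{\rho_s}$, where $\rho_s=m/s$. In particular, $p=G*\phi$.

Let $n_s$ be the number of $j\le n$ with $m(j)=s$, and let $F_s$ be the empirical distribution of the corresponding sample means. Define $\gamma=(\gamma_1,\ldots,\gamma_{\bar m})$ by $n^{\gamma_s}=\max(n_s,1)$. Put

$$d(P,P')=\sup_I\big|P(I)^{1/2}-P'(I)^{1/2}\big|,$$

the supremum being over all intervals. Enumerate the finitely supported priors with rational atoms and weights. Let $\hat G$ be the first of them for which

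$$\max_{s:\,n_s\ge1}\sqrt{n_s}\,d(F_s,P_{\hat G,s})\tag{2.6}$$

is within $1$ of its infimum, and let $\hat p=\hat G*\phi$.

A binomial proportion $\hat\pi$ from $N$ trials with success probability $\pi_0$ satisfies $\mathrm P(|\sqrt{\hat\pi}-\sqrt{\pi_0}|\ge x)\le2e^{-Nx^2}$ (Okamoto [10]). Apply this with $x^2=4\ell/n_s$ to the intervals, at most $n^2$ in number, whose endpoints are $(i/n)$-quantiles of $P_{G,s}$. Every interval lies between two of these, the smaller possibly empty, whose probabilities differ by at most $2/n$. Thus $\sqrt{n_s}\,d(F_s,P_{G,s})\le2\sqrt\ell+\sqrt2$ for all $s$ with $n_s\ge 1$, except on an event of probability at most $2\bar mn^{-2}$.

The mixtures of the enumerated priors approximate all the $P_{G,s}$ simultaneously in total variation. So, outside the same event, the triangle inequality gives

$$d(P_{\hat G,s},P_{G,s})^2\le64\,\ell\,n^{-\gamma_s}\qquad(s=1,\ldots,\bar m).\tag{2.7}$$

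To describe what (2.7) implies about $\hat p-p$, we let the precision of the normal kernel be complex. Let $\mathbb H=\{q:\operatorname{Re}q>0\}$. For $\rho>0$ let $\Omega_\rho=\{q:\operatorname{Re}(1/q)>\rho\}$, the open disc with diameter $(0,1/\rho)$. The map $q\mapsto q^*=q/(1-\rho q)$ takes $\Omega_\rho$ onto $\mathbb H$, and

$$\int y^ke^{-q^*y^2/2}\phi_\rho(y-\theta)\,dy=(1+\rho q^*)^{-k-1/2}\,\theta^ke^{-q\theta^2/2}\qquad(k=0,1).\tag{2.8}$$

The line $\operatorname{Re}q^*=x$ corresponds to the circle with diameter $[q_0,1/\rho]$, where $q_0=x/(1+\rho x)$. For $q\in\Omega_\rho$ on that circle, put

$$b_\rho(q)=\min\Big\{1,\frac{2x}{1+2\rho x}\Big\}=\min\Big\{1,\frac{2q_0}{1+\rho q_0}\Big\}.\tag{2.9}$$

DEFINITION. Given $m$ and $\gamma\in[0,1]^{\bar m}$, a triple $(a,c,v)$ is *admissible* if $a,c\ge0$, the function $v$ is subharmonic in $\mathbb H$, and

$$v(q)\le-2c\min(\operatorname{Re}q,1)\qquad(q\in\mathbb H),\tag{2.10}$$

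$$v(q)\le a-\gamma_s-c\,b_{\rho_s}(q)\qquad(q\in\Omega_{\rho_s},\ s=1,\ldots,\bar m).\tag{2.11}$$

For $r>0$ put

$$\alpha(r,m,\gamma)=\inf\Big\{\frac{ar}{r+1}-c-v(1):\ (a,c,v)\text{ admissible}\Big\}.\tag{2.12}$$

We write $\alpha_n$ for the value of (2.12) at the actual design.

In the proofs, $n^{-a}$ will be the prior mass in a wide neighbourhood of a point, and $n^{-a-c}$ the marginal density at that point. By (2.10), $-c-v(1)\ge c$. The triple $(1,0,0)$ is admissible. Also, an increase in the $\gamma_s$ can be offset by the same increase in $a$. Hence

$$0\le\alpha\le\frac r{r+1},\qquad|\alpha(r,m,\gamma)-\alpha(r,m,\gamma')|\le\max_s|\gamma_s-\gamma'_s|.\tag{2.13}$$

Finally, let

$$M_y(x)=\int e^{-x(\theta-y)^2/2}\,d(G+\hat G)(\theta),\qquad A(y)=M_y(1/\ell),\qquad W(y)=M_y(1).$$

Then $W=\sqrt{2\pi}\,(p+\hat p)$ and $W\le A\le2$.

THEOREM 2.2. *Let $r,\eta>0$ and $n\ge n_0(\bar m,r,\eta)$. For every design, every two priors $G,\hat G$ satisfying (2.7), and every $y$ with $W(y)\ge1/n$,*

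$$(\hat p(y)-p(y))^2+(\hat p'(y)-p'(y))^2\le n^{-\alpha_n+\eta}\,W(y)A(y)^{1/(r+1)}.\tag{2.14}$$

PROOF. Suppose that (2.14) fails along a sequence $n\to\infty$. Condition (2.7) is invariant under translation, so we may take $y=0$ and omit it. Write $A=n^{-a_n}$ and $W=An^{-c_n}$, and let

$$U_n(q)=\int\theta^ke^{-q\theta^2/2}\,d(\hat G-G)(\theta),\qquad v_n=\ell^{-1}\log|U_n/A|^2.$$

Since $U_n(1)=\sqrt{2\pi}\,(\hat p-p)^{(k)}(0)$, for one of $k=0,1$ we have

$$v_n(1)\ge-\alpha_n+\eta-c_n+a_nr/(r+1).\tag{2.15}$$

Pass to a subsequence along which $k$ and $m$ are constant, $\gamma$ converges, $a_n\to a\ge0$ and $c_n\to c\ge0$. We use $\gamma$ for the limit also.

The function $M$ is nonincreasing and log-convex, so

$$M(x_n)\le A\,n^{-c\min(x,1)+o(1)}\qquad\text{whenever }x_n\to x>0.\tag{2.16}$$

Since $|\theta|^k\le\sqrt\ell\,e^{\theta^2/(2\ell)}$, we have $|U_n(q)|\le\sqrt\ell\,M(\operatorname{Re}q-1/\ell)$ when $\operatorname{Re}q>1/\ell$. The subharmonic functions $v_n$ are therefore locally uniformly bounded above in $\mathbb H$. For such a sequence, the upper semicontinuous regularization $v$ of $\limsup v_n$ is subharmonic ([13], Theorem 3.4.3). By (2.16), $v$ satisfies (2.10).

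Next fix $s$, put $\rho=\rho_s$, and take $q\in\Omega_\rho$ and $0<x<\operatorname{Re}q^*$. By (2.8), the mass of $P_{G,s}+P_{\hat G,s}$ on $[-u,u]$ is at most $e^{xu^2}M(2x/(1+2\rho x))$. By (2.7), every interval $I\subset[-u,u]$ then satisfies

$$|P_{\hat G,s}(I)-P_{G,s}(I)|^2\le n^{-\gamma_s+o(1)}e^{xu^2}M\big(2x/(1+2\rho x)\big).$$

Put $f(u)=u^ke^{-q^*u^2/2}$. By (2.8), $U_n(q)=(1+\rho q^*)^{k+1/2}\int f\,d(P_{\hat G,s}-P_{G,s})$. Integrate by parts on each half-line, using the intervals between $0$ and $u$. Since $\int|f'(u)|e^{xu^2/2}du<\infty$, this gives

$$|U_n(q)|^2\le n^{-\gamma_s+o(1)}M\big(2x/(1+2\rho x)\big).$$

Apply (2.16) and let $x\uparrow\operatorname{Re}q^*$. Then $\limsup v_n$ satisfies (2.11), and so does $v$, because $b_\rho$ is continuous in $\Omega_\rho$.

Thus $(a,c,v)$ is admissible. But (2.13) and (2.15) give $ar/(r+1)-c-v(1)\le\alpha(r,m,\gamma)-\eta$, contrary to (2.12). ∎

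## 3. The empirical Bayes problem under the assumption $G\in\mathcal G_0$

Let $[x]_T$ be the point of $[-T,T]$ nearest to $x$, and read a ratio as $0$ when its denominator is not positive. For $y>0$ and real $x,\hat x,\hat y$,

$$\big|[\hat x/\hat y]_T-[x/y]_T\big|\le\frac{|\hat x-x|+T|\hat y-y|}{\max(y,\hat y)}.\tag{3.1}$$

This is clear if $\hat y\le0$. Otherwise we may suppose by symmetry that $\hat y\le y$. Then insert $[\hat x/y]_T$ and use $|[\beta u]_T-[u]_T|\le(1-\beta)T$ for $0\le\beta\le1$. Inequalities of this type are standard in the subject; compare Singh [15].

By (1.1), $t_G=L'/(\sqrt mL)$, and this lies in $[-1/2,1/2]$. We therefore define

$$t_n(z)=\big[\hat L'(z)/(\sqrt m\,\hat L(z))\big]_{1/2}.\tag{3.2}$$

Let $z_n=\sqrt m/2+\{2\log(17n\bar m)\}^{1/2}$. By (2.5), $\mathrm P(|Z_{n+1}|>z_n)\le2Q_n$. For $|z|\le z_n$ we have $L(z)\ge e^{-\sqrt mz_n/2-m/8}\ge e^{-C\varepsilon_n}$. Hence (1.2), (3.1) and Theorem 2.1 give

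$$D(t_n,G)\le2\,\mathrm E\int_{-z_n}^{z_n}\frac{(\hat L'-L')^2+(\hat L-L)^2}{L}\,\phi\,dz+2Q_n\le e^{C\varepsilon_n}Q_n.\tag{3.3}$$

The lower bounds in this section and the next rest on the following form of Assouad's lemma.

LEMMA 3.1. *Let $\mu$ be a prior, and let $\nu_1,\ldots,\nu_N$ be signed measures of total mass zero with $\sum_i|\nu_i|\le\mu/2$. Suppose that $G_\xi=\mu+\sum_i\xi_i\nu_i$ belongs to $\mathcal G$ for every $\xi\in\{-1,1\}^N$, and that*

$$\sum_{j=1}^n\int\frac{(p^{m(j)}_{\nu_i})^2}{p^{m(j)}_\mu}\,dz\le\frac1{16}\qquad(i=1,\ldots,N).\tag{3.4}$$

*Put $h_{i,\xi}=p^m_{\nu_i}/p^m_{G_\xi-\xi_i\nu_i}$. Then, for any disjoint intervals $I_1,\ldots,I_N$,*

$$\Delta_n(\mathcal G)\ge\frac1{4m}\sum_{i=1}^N\min_\xi\int_{I_i}(h'_{i,\xi})^2\,p^m_\mu\,dz.$$

PROOF. By sufficiency and convexity, we need only consider nonrandomized rules $t$ based on $Z_1,\ldots,Z_{n+1}$. The maximum regret of $t$ is at least

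$$2^{-N}\sum_\xi\sum_i\mathrm E_\xi\int_{I_i}(t-t_{G_\xi})^2p^m_{G_\xi}\,dz,$$

where $\mathrm E_\xi$ refers to $Z_1,\ldots,Z_n$.

Let $\xi,\xi'$ differ only in coordinate $i$, and put $h=h_{i,\xi}$. Both priors are at least $\mu/2$. By (3.4), the chi-square divergences between the two laws of $Z_j$, $j\le n$, sum to at most $1/2$. They bound the Kullback–Leibler divergences, so by Pinsker's inequality the two joint laws have a common part of mass at least $1/2$.

Also $|h|<1$, and (1.1) gives

$$|t_{G_\xi}-t_{G_{\xi'}}|=\frac{2|h'|}{\sqrt m\,(1-h^2)}\ge\frac{2|h'|}{\sqrt m}.$$

Since $(t-x)^2+(t-x')^2\ge(x-x')^2/2$, the terms indexed by $(\xi,i)$ and $(\xi',i)$ add up to at least $(2m)^{-1}\int_{I_i}h'^2p^m_\mu$. Summing over such pairs proves the lemma. ∎

Let $k\le K$ attain the maximum in (2.2). Take $N=1$ and $I_1=\mathbb R$. Let $\mu$ be the arcsine distribution on $[-1/2,1/2]$, and put

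$$d\nu_1=\delta\,T_k(2\theta)\,d\mu,\qquad\delta^2=e^{-3\bar m/8}/\{16(1+\Lambda_k)\}.$$

By orthogonality, $p^s_\mu=a_{0,s}\phi$ and $p^s_{\nu_1}=\delta a_{k,s}\phi/2$. Jensen's inequality gives $a_{0,s}\ge e^{-s/8}$. By Lemma 2.1, the left side of (3.4) is at most $\delta^2e^{3\bar m/8}\Lambda_k\le1/16$.

Put $h=p^m_{\nu_1}/p^m_\mu$ and $\bar h=\int h\phi$. Lemma 3.1 and the Gaussian Poincaré inequality $\|h-\bar h\|\le\|h'\|$ give

$$\Delta_n(\mathcal G_0)\ge(4m)^{-1}e^{-m/8}\|h-\bar h\|^2.$$

To bound this norm, note that by (2.1),

$$\int(h-\bar h)\,u_{k,m}\,a_{0,m}\,\phi\,dz=\int T_k(2\theta)\,d\nu_1-\bar h\int T_k(2\theta)\,d\mu=\delta/2.$$

By Jensen's inequality and Lemma 2.1,

$$\|u_{k,m}a_{0,m}\|^2\le\int e^{m\theta^2}\|u_{k,m}(\cdot+2\sqrt m\,\theta)\|^2d\mu(\theta)\le e^{3m/8+2\sqrt{mk}}/\lambda_k(m).$$

The Schwarz inequality now gives $\|h-\bar h\|^2\ge e^{-C\varepsilon_n}Q_n$. Together with (3.3), this proves our first main result.

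THEOREM 3.1. *There is an absolute constant $C$ such that, for every $n\ge3$, every $\bar m\ge1$ and every design bounded by $\bar m$, the rule (3.2) satisfies*

$$e^{-C\varepsilon_n}Q_n\le\Delta_n(\mathcal G_0)\le\sup_{G\in\mathcal G_0}D(t_n,G)\le e^{C\varepsilon_n}Q_n,$$

*where $Q_n$ is given by (2.2) and $\varepsilon_n=\bar m+\sqrt{\bar m\log n}$.*

Suppose that $m(j)=s<m$ for all $j\le n$, with $s$ fixed. Let $k_n$ be the largest $k$ with $n\lambda_k(s)\ge1$. By Stirling's formula, $k_n\sim\log n/\log\log n$.

The $k$th ratio in (2.2) is at most $(m/s)^k/n$, and at least half of this when $k=k_n$. If $m\le16k_n$, then for $k>k_n$ the ratio is at most $\lambda_{k_n+1}(m)<(m/s)^{k_n+1}/n$. Thus

$$(m/s)^{k_n}/(2n)\le Q_n\le(m/s)^{k_n+1}/n.$$

Moreover, $Q_n$ increases with $m$ and decreases with each $m(j)$, $j\le n$. We obtain the following corollary.

COROLLARY 3.1. (i) *If $s<m$ are fixed and $m(j)=s$ for all $j\le n$, then*

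$$\Delta_n(\mathcal G_0)=n^{-1}(m/s)^{k_n}\exp\{O(\sqrt{\log n})\}.$$

(ii) *For fixed $\bar m\ge2$, the maxima over all designs of $\Delta_n(\mathcal G_0)$ and of $\sup_{G\in\mathcal G_0}D(t_n,G)$ are both*

$$n^{-1}\exp\Big\{(\log\bar m+o(1))\frac{\log n}{\log\log n}\Big\}.$$

(iii) *If $m(j)=1$ for all $j\le n$ and $m=\lceil(\log n)^\beta\rceil$ with $0<\beta<1$, then $\Delta_n(\mathcal G_0)=n^{-1+\beta+o(1)}$.*

## 4. The empirical Bayes problem under the assumption $\mathrm E|\theta|^r\le B$

We use the units of the second part of Section 2, in which $t_G(y)=y+p'(y)/p(y)$. Constants may now depend on $\bar m$, $r$ and $B$. With $\hat p=\hat G*\phi$ obtained from (2.6), define

$$t_n^*(y)=y+[\hat p'(y)/\hat p(y)]_\ell.\tag{4.1}$$

If $Y=\theta+Z$, then $p'(Y)/p(Y)=-\mathrm E[Z\mid Y]$. By Jensen's inequality,

$$D(t_n^*,G)\le2\,\mathrm E\int\big([\hat p'/\hat p]_\ell-[p'/p]_\ell\big)^2p\,dy+2\,\mathrm E(|Z|-\ell)_+^2.\tag{4.2}$$

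Put $R=n^{1/(r+1)}$. The last term of (4.2), the event on which (2.7) fails, and the range $|y|>R$ together contribute at most $C\ell^2n^{-r/(r+1)}\le C\ell^2n^{-\alpha_n}$.

Suppose that (2.7) holds, fix $\eta>0$, and let $n$ be large. The integrand in (4.2) is then at most

$$C\ell^2n^{-\alpha_n+\eta}A(y)^{1/(r+1)}.\tag{4.3}$$

Where $W\ge1/n$, this follows from (3.1) and Theorem 2.2. Elsewhere the integrand is at most $4\ell^2W$, and $W\le n^{-r/(r+1)}A^{1/(r+1)}$.

To integrate (4.3), choose $s$ with $n_s\ge n/\bar m$. By (2.7), for $0<x\le R$,

$$\hat G(|\theta|\ge x)\le2P_{\hat G,s}(|y|\ge x)\le4P_{G,s}(|y|\ge x)+C\ell/n\le C\ell x^{-r}.$$

Since $A=\sqrt{2\pi\ell}\,(G+\hat G)*\phi_\ell$, it follows that $\int_{|y|\ge x}A\,dy\le C\ell^Cx^{-r}$ for $1\le x\le R$. By Hölder's inequality, the integral of $A^{1/(r+1)}$ over $x\le|y|\le2x$ is at most $C\ell^C$. The range $1\le|y|\le R$ is covered by $O(\ell)$ such sets, and $A\le2$ on $[-1,1]$. As $\eta$ is arbitrary,

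$$\sup_{G\in\mathcal G_{r,B}}D(t_n^*,G)\le n^{-\alpha_n+o(1)},\tag{4.4}$$

uniformly over designs.

For the converse, we turn an admissible triple into a family of priors. Two facts from complex analysis are needed.

(a) If $v$ is subharmonic near $1$, then $\limsup_{x\uparrow1}v(x)=v(1)$. This holds because a segment is non-thin at its endpoints ([13], Theorem 3.8.3).

(b) If $V$ is subharmonic in the unit disc and $V(0)>-\infty$, there is a holomorphic $f$ with $f(0)=e^{V(0)/2}$ for which the area integral of $|f|^2e^{-V}$ is at most an absolute constant. This is the one-dimensional case of the theorem of Ohsawa and Takegoshi [9].

LEMMA 4.1. *Fix $m$, $\gamma$, an admissible triple $(a,c,v)$ with $v(1)>-\infty$, and $0<\delta<1/2$. Put*

$$w=n^{-c},\qquad g(\theta)=e^{-|\theta|}\min(1,we^{\theta^2/2}).$$

*For each $n$ there is a real function $\nu$ with $\int\nu\,d\theta=0$ such that, with $C$ independent of $n$,*

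$$|\nu(\theta)|\le Ce^{-\theta^2/C},\qquad|\nu|\le n^{c\delta+o(1)}g,\tag{4.5}$$

$$(\nu*\phi)(0)^2\ge C^{-1}n^{v(1)-\delta},\tag{4.6}$$

$$\int\frac{(\nu*\phi_{\rho_s})^2}{g*\phi_{\rho_s}}\,dy\le n^{a-\gamma_s+2c\delta+o(1)}\qquad(s=1,\ldots,\bar m).\tag{4.7}$$

PROOF. We first move slightly into the interior of the constraints. Let $\psi(q)=(1-\eta)q+\eta/(2m)$. By (a), we can fix $0<\eta\le\delta/(2\bar m)$ with $v(\psi(1))\ge v(1)-\delta$.

For $\rho=\rho_s$, the centre $1/(2m)$ of the contraction $\psi$ lies in $\Omega_\rho$. So $\psi$ maps the closure of $\Omega_\rho$ onto a compact subset of $\Omega_\rho$. It also maps the disc with diameter $[q_0,1/\rho]$ into the disc with diameter $[\psi(q_0),1/\rho]$, and $\psi(q_0)\ge q_0-\eta\bar m$. By (2.9), $b_\rho(\psi(q))\ge b_\rho(q)-\delta$.

By uniform continuity on compact sets, there is therefore an $\epsilon\in(0,1/2)$ with the following property. If $\operatorname{Re}q\ge-\epsilon$ and $|z-\psi(q)|\le\epsilon$, then $z\in\mathbb H$ and

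$$v(z)\le\begin{cases}0&\text{in all cases},\\-2c(1-\delta)&\text{if }\operatorname{Re}q=1,\\a-\gamma_s-c\,b_{\rho_s}(q)+2c\delta&\text{if }q\in\Omega_{\rho_s}.\end{cases}\tag{4.8}$$

Map $\mathbb H$ onto the unit disc by $z\mapsto(z-\psi(1))/(z+\psi(1))$, and apply (b) to $\ell v$. We obtain a holomorphic $f$ on $\mathbb H$ with $f(\psi(1))=n^{v(\psi(1))/2}$, for which the area integral of $|f|^2n^{-v}(1+|z|)^{-4}$ is at most $C$. Put

$$U(q)=q(1+q)^{-5}f(\psi(q)).$$

The values of $f$ and $f'$ at $\psi(q)$ are bounded by a constant times the $L_2$ norm of $f$ on the disc of radius $\epsilon$ about that point. Hence (4.8) gives

$$|U(q)|\le C(1+|q|)^{-2}\quad(\operatorname{Re}q\ge-\epsilon),\qquad|U(q)|\le Cn^{c\delta}w(1+|q|)^{-2}\quad(\operatorname{Re}q=1),\tag{4.9}$$

$$|U(q)|^2+|U'(q)|^2\le Cn^{a-\gamma_s+2c\delta}\,w^{b_{\rho_s}(q)}\qquad(q\in\Omega_{\rho_s}).\tag{4.10}$$

Let $\sigma(u)=(2\pi i)^{-1}\int U(q)e^{qu}dq$, the integral being along any vertical line in $\operatorname{Re}q\ge-\epsilon$. By (4.9), $\sigma$ vanishes for $u\le0$ and has Laplace transform $U$. Put $\nu(\theta)=|\theta|\,\sigma(\theta^2/2)/2$. Then

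$$\int e^{-q\theta^2/2}\nu(\theta)\,d\theta=U(q)\qquad(\operatorname{Re}q>-\epsilon).$$

Taking $q=0$ gives $\int\nu=0$, and taking $q=1$ gives (4.6). Using the lines $\operatorname{Re}q=-\epsilon$ and $\operatorname{Re}q=1$ in the definition of $\sigma$, we get

$$|\nu(\theta)|\le C|\theta|\min\big(e^{-\epsilon\theta^2/2},\,n^{c\delta}we^{\theta^2/2}\big).$$

Let $\theta_0=\sqrt{2c\ell}$, so that $w=e^{-\theta_0^2/2}$. Treating $|\theta|\le\theta_0$ and $|\theta|>\theta_0$ separately gives (4.5).

It remains to prove (4.7). Fix $\rho=\rho_s$ and $0<\beta\le1$ with $\rho\beta<1$. Put $x=\beta/\{2(1-\rho\beta)\}$ and $S^2=n^{a-\gamma_s+2c\delta}w^\beta$. If $\operatorname{Re}q^*=x$, then $b_\rho(q)=\beta$, and $b_\rho\ge\beta$ on the segment from $q$ to $1/\rho$. By (4.10),

$$|U(1/\rho)|\le CS,\qquad|U(q)-U(1/\rho)|\le CS|q-1/\rho|\le CS/|1+\rho q^*|.$$

By (2.8), the even function $F=\nu*\phi_\rho-U(1/\rho)\phi_\rho$ satisfies

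$$\int e^{-q^*y^2/2}F(y)\,dy=(1+\rho q^*)^{-1/2}\{U(q)-U(1/\rho)\}.$$

The left side is the Laplace transform of $2F(\sqrt{2u})/\sqrt{2u}$. On the line $\operatorname{Re}q^*=x$, the right side has modulus at most $CS|1+\rho q^*|^{-3/2}$. Inverting along this line gives, with $C$ independent of $\beta$,

$$|(\nu*\phi_\rho)(y)|^2\le C(1+y^2)\,n^{a-\gamma_s+2c\delta}\,e^{xy^2}w^\beta.\tag{4.11}$$

By continuity, (4.11) also holds for $\beta=0$.

For $y>0$ choose

$$(\theta,\beta)=\begin{cases}(y,\ 0)&\text{if }y\ge\theta_0,\\(\theta_0,\ (\theta_0-y)/(\rho\theta_0))&\text{if }(1-\rho)\theta_0\le y<\theta_0,\\(y/(1-\rho),\ 1)&\text{if }y<(1-\rho)\theta_0.\end{cases}$$

In each case $y=(1-\rho\beta)\theta$ and $\min(1,we^{\theta^2/2})=(we^{\theta^2/2})^\beta$. Therefore

$$e^{xy^2}w^\beta=\min(1,we^{\theta^2/2})\,e^{-(\theta-y)^2/(2\rho)}.$$

Restricting the convolution integral to $[\theta,\theta+1]$ shows that $(g*\phi_\rho)(y)\ge n^{-o(1)}e^{xy^2}w^\beta$, uniformly for $0<y\le\ell^{2/3}$. With (4.11) and symmetry, this gives the bound (4.7) for the range $|y|\le\ell^{2/3}$.

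For $|y|>\ell^{2/3}$ and large $n$, we have $(g*\phi_\rho)(y)\ge C^{-1}e^{-|y|}$ and $|(\nu*\phi_\rho)(y)|\le Ce^{-y^2/C}$. So this range contributes less than any power of $n$. Finally, replace $\nu$ by its real part. All the assertions are preserved, because $U(1)$ is real. ∎

Consider now a sequence of designs along which $m$ is constant and $\gamma$ converges. Apply Lemma 4.1 to a triple which is admissible for the limiting $\gamma$. Let $N=\lceil n^{a/(r+1)}\rceil$ and $y_i=i\ell^2$. Let $\mu$ consist of the density $n^{-a-\delta}\sum_{i\le N}g(\theta-y_i)$, together with an atom at $0$ carrying the remaining mass. Put

$$d\nu_i=n^{-a-(c+2)\delta}\,\nu(\theta-y_i)\,d\theta,\qquad I_i=[y_i,\,y_i+\ell^{2/3}].$$

The hypotheses of Lemma 3.1 hold for large $n$. Indeed, (4.5) gives $\sum_i|\nu_i|\le n^{-\delta+o(1)}\mu$. The $r$th absolute moment of each $G_\xi$ is at most $Cn^{-a-\delta}N(N\ell^2)^r$, which tends to $0$. By (4.7), the left side of (3.4), which is unaffected by the change of units, is at most $n^{-3\delta+o(1)}$.

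We have $we^{-|\theta|}\le g(\theta)\le we^{\theta^2/2-|\theta|}$. At $y_i$, the atom and the other translates of $g$ contribute less than any power of $n$ to $\mu*\phi$. Hence

$$\mu*\phi\ge n^{-a-\delta-o(1)}w\ \text{ on }I_i,\qquad(\mu*\phi)(y_i)\le Cn^{-a-\delta}w.$$

The denominator of $h=h_{i,\xi}$ lies between $\frac12\mu*\phi$ and $\frac32\mu*\phi$. So (4.6) gives $h(y_i)^2\ge C^{-1}n^{v(1)-(2c+3)\delta}w^{-2}$. By (4.5), the value of $|h|$ at the other end of $I_i$ is smaller than any power of $n$. The Schwarz inequality now gives

$$\int_{I_i}h'^2\,(\mu*\phi)\,dy\ge n^{-a+c+v(1)-(2c+4)\delta-o(1)}.$$

Summing over $i$, Lemma 3.1 yields

$$\liminf\frac{\log\Delta_n(\mathcal G_{r,B})}{\log n}\ge-\frac{ar}{r+1}+c+v(1)-(2c+4)\delta.$$

Let $\delta\downarrow0$ and take the supremum over triples. Every sequence of designs has a subsequence of the kind just considered, and $\alpha$ is continuous in $\gamma$ by (2.13). With (4.4), this proves our second main result.

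THEOREM 4.1. *Fix $\bar m\ge1$, $r>0$ and $B>0$, and let $\alpha_n$ be given by (2.12). Uniformly over all designs bounded by $\bar m$,*

$$\Delta_n(\mathcal G_{r,B})=n^{-\alpha_n+o(1)}\qquad\text{and}\qquad\sup_{G\in\mathcal G_{r,B}}D(t_n^*,G)=n^{-\alpha_n+o(1)}.$$

*The rule $t_n^*$ of (4.1) depends on neither $r$ nor $B$.*

We next evaluate the exponent when one sample size dominates the past. For $\rho>0$, let $\alpha_0(\rho)$ be the infimum of $-c-v(1)$ over all $c\ge0$ and subharmonic $v$ satisfying (2.10) and

$$v\le-1-c\,b_\rho\quad\text{on }\Omega_\rho.\tag{4.12}$$

If $1/q=\tau_1+i\tau_2$, the reciprocal of the fraction in (2.9) is $(\tau_1+\rho)/2+\tau_2^2/\{2(\tau_1-\rho)\}$. So $\Omega_\rho$ and $b_\rho$ decrease as $\rho$ increases, and $\alpha_0$ is nonincreasing. For $\rho\le1$ we have $\alpha_0(\rho)=1$: fact (a) gives $v(1)\le-1-c$, and the pair $c=0$, $v=-1$ is allowed. Also $b_\rho(q)\le2\min(\operatorname{Re}q,1)$ by (2.9), so a constraint (2.11) with $\gamma_s=0$ follows from (2.10).

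Suppose that $\gamma_s=1$, and keep only the $s$th constraint in (2.11). By homogeneity, the infimum of $-c-v(1)$ for given $a$ is $(1-a)_+\alpha_0(m/s)$. Minimizing over $a$ gives

$$\alpha(r,m,\gamma)\ge\min\{\alpha_0(m/s),\ r/(r+1)\}.\tag{4.13}$$

Equality holds if $\gamma_{s'}=0$ for all $s'>s$, since the other constraints are then redundant.

LEMMA 4.2. *Let $\kappa=2\pi/(\pi+4)=0.8798\ldots$ For $\rho>1$,*

$$\frac{\kappa\rho}{\rho^2+1}\le\alpha_0(\rho)\le\min\Big\{\frac1\rho,\ \frac{\kappa\rho}{\rho^2-2/5}\Big\}.$$

PROOF. For $\zeta$ in the upper half-plane, write $y=\operatorname{Im}\zeta$ and put

$$J(\zeta)=\frac1{\pi i}\log\frac{\zeta-1}{\zeta+1},\qquad\omega=\operatorname{Re}J,\qquad\Gamma(\zeta)=J(\zeta)+\frac i{2\zeta}.$$

Then $\omega$ is the harmonic measure of $(-1,1)$, so $0<\omega\le\min(1,2/(\pi y))$ and $\omega(i)=1/2$. Furthermore,

$$\Gamma(i)=1,\qquad\operatorname{Re}\Gamma=\omega+\frac y{2|\zeta|^2},\qquad\frac1{\Gamma(\zeta)}=-i\kappa\zeta+O(|\zeta|^{-1})\quad(\zeta\to\infty).\tag{4.14}$$

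By the minimum principle, $\operatorname{Re}(1/\Gamma)\ge\kappa y$.

For the lower bound, let $(c,v)$ satisfy (2.10) and (4.12), and suppose that $E=-c-v(1)$ is finite. Recall that $E\ge c$. The function $v\circ\Gamma+2c\omega$ is subharmonic and nonpositive, and equals $-E$ at $i$. On a line $y=Y$ with $Y>\rho/\kappa$, it is at most $-1+4c/(\pi Y)$. The maximum principle in the strip $0<y<Y$ gives

$$E\ge\frac1Y-\frac{4c}{\pi Y^2}\ge\frac1Y-\frac{4E}{\pi Y^2}.$$

Let $Y\downarrow\rho/\kappa$ and use $4\kappa^2/\pi=16\pi/(\pi+4)^2\le1$. This gives $E\ge\kappa\rho/(\rho^2+1)$.

The upper bound $1/\rho$ comes from $c=0$ and $v=-\operatorname{Re}(1/q)/\rho$. For the other upper bound, note that

$$\Gamma'(\zeta)=\frac{i(\zeta^2-\kappa/2)}{\kappa\zeta^2(1-\zeta^2)}.$$

For real $|\zeta|>1$, the function $\Gamma$ traces the imaginary axis. On each of $(-1,0)$ and $(0,1)$ it traces both sides of a vertical half-line in $\operatorname{Re}q=1$, turning where $\zeta^2=\kappa/2$. Thus $\Gamma$ is the Schwarz–Christoffel map of the upper half-plane onto $\mathbb H$ slit along these two half-lines. The left sides of the slits correspond to $\zeta^2>\kappa/2$, and the right sides to $\zeta^2<\kappa/2$.

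Put $c=\kappa^2/(2\rho)$ and define

$$v(\Gamma(\zeta))=-2c(\omega+y/\kappa)=-2c\operatorname{Re}\{J(\zeta)-i\zeta/\kappa\},$$

with $v=-2c$ on the slits. Then $v$ is continuous in $\mathbb H$ and harmonic off the slits. Since $J'-i/\kappa=\zeta^2\Gamma'$, the derivative of $v$ in the real direction is $-2c\operatorname{Re}\zeta^2$. This derivative jumps upward when a slit is crossed from left to right. The tips are removable by continuity, so $v$ is subharmonic in $\mathbb H$.

If $|\zeta|^2\ge\kappa/2$, then $\omega+y/\kappa\ge\operatorname{Re}\Gamma$ by (4.14). Otherwise,

$$1-\omega=\frac1\pi\arctan\frac{2y}{1-|\zeta|^2}\le\frac{2y}{\pi(1-\kappa/2)}=\frac y\kappa.$$

Hence (2.10) holds.

The subharmonic function $v+\operatorname{Re}(1/q)/\rho$ has nonpositive upper limit at every boundary point of $\mathbb H$, including $\infty$. At $q=0$ this follows from (4.14), and elsewhere from $v\le0$. Therefore $v\le-1$ on $\Omega_\rho$.

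As $b_\rho\le1/\rho$, multiplying the pair $(c,v)$ by $(1-c/\rho)^{-1}$ makes it satisfy (4.12). Since $-c-v(1)=\kappa/\rho$, we get $\alpha_0(\rho)\le\kappa\rho/(\rho^2-\kappa^2/2)$. Finally, $\kappa^2/2<2/5$. ∎

Every design has $\max_s\gamma_s\ge1-\log\bar m/\log n$. Also, Lemma 4.2 gives $\alpha_0(\rho)<1/\rho$ for $\rho\ge2$. Theorem 4.1, (2.13) and (4.13) therefore yield the following corollary.

COROLLARY 4.1. *Fix $\bar m\ge2$, $r>0$ and $B>0$.*

(i) *Let $m$ and $s$ be fixed. If $n^{1-o(1)}$ past components have size $s$, and at most $n^{o(1)}$ have a larger size, then*

$$\Delta_n(\mathcal G_{r,B})=n^{-\min\{\alpha_0(m/s),\,r/(r+1)\}+o(1)}.$$

(ii) *If $r\ge1$, the maxima over all designs of $\Delta_n(\mathcal G_{r,B})$ and of $\sup_{G\in\mathcal G_{r,B}}D(t_n^*,G)$ are both $n^{-\alpha_0(\bar m)+o(1)}$, and*

$$\frac{\kappa\bar m}{\bar m^2+1}\le\alpha_0(\bar m)\le\frac{\kappa\bar m}{\bar m^2-2/5}<\frac1{\bar m}.$$

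*Remark* 4.1. The worst cases in Corollaries 3.1(ii) and 4.1(ii) occur along a single infinite sequence of sample sizes. Take $m(j)=\bar m$ when $j$ is a power of $2$ and $m(j)=1$ otherwise, and let $n+1$ run through the powers of $2$. The large past samples change $Q_n$ by at most a factor $O(\log n)$, and $\gamma_{\bar m}\to0$.

## 5. Concluding remarks

For bounded sample sizes, Theorem 3.1 raises the exponent in Theorem 3.2 of [8] from less than $1/(3\bar m)$ to $1$, and identifies the leading correction in the worst case. It also allows the sample sizes to grow. Theorem 4.1 replaces the logarithmic rate in Theorem 4.1 of [8] by the best possible power of $n$, for each design and under a weaker moment condition.

By Corollary 4.1(ii), moments beyond the first do not improve the least favourable exponent when $\bar m\ge2$. That exponent is $\kappa/\bar m+O(\bar m^{-3})$. It falls short of $1/\bar m$ because the Bayes rule divides by $p$. The priors built from Lemma 4.1 have a valley in which $p$ is polynomially small, and the difference between two nearly indistinguishable marginal densities does not shrink enough there to compensate.

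Our bounds leave a factor $\exp\{O(\sqrt{\log n})\}$ undetermined on $\mathcal G_0$ for fixed $\bar m$, and a factor $n^{o(1)}$ on $\mathcal G_{r,B}$. For equal sample sizes, the upper bounds of [3] and [6] are therefore more precise than ours. We have not found a closed form for $\alpha_0(\rho)$ when $\rho>1$. The rule (3.2) is explicit, but we make no claim about the cost of computing the estimate (2.6).
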